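\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\disc{{\rm disc}}
\def\one{\mathbf{1}}
\title{The topology of tree based credible sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\subsection*{Abstract}

\citet{LN} estimate a joint Highest Posterior Density (HPD) set by the union of the densest leaves of a density estimation tree, and suggest using this explicit form to study the topology of the set. We determine how much topology such a set can carry. In fixed dimension $d$, the largest $j$th Betti number of a union of leaves of a $K$-leaf tree with axis-parallel splits has exact order $K^{\min(j+1,\,2^{d-1-j})}$. The total number of holes can therefore grow with exponent $d-\log_2d+O(1)$. Their estimator attains the bound: at any fixed bandwidth and any coverage above one half, there are piecewise constant targets with this many holes which it recovers exactly from large independent samples. It can also create more holes than there are samples. We show this for a linear density, whose HPD set is a box, when the dimension is fixed and sufficiently large and the split rule uses an even number of bins. At a suitable undersmoothing bandwidth, the estimate from $n$ independent samples converges in loss and in Hausdorff distance at a polynomial rate, while its expected number of independent loops exceeds $n^{1.07}$.

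\section{Introduction}

A joint credible set can show features of a posterior that marginal intervals hide, such as separate modes, rings and cavities. In more than three dimensions the set cannot be drawn, and these features have to be computed. Level set trees \citep{Klemela} record the connected components. The Betti numbers go further: $b_0$ counts components, $b_1$ counts independent loops, and $b_{d-1}$ counts enclosed cavities.

\citet{LN} build a joint HPD set from the $D^*$-partition (DSP) tree of \citet{Li}. They rank the $K$ leaves by estimated density and keep the densest until the target coverage is reached. One advantage they see over kernel and mixture estimates is that a union of boxes gives access to the topology of the set. They also observe fragments at the edge of their estimates, and warn that these could make topological summaries unreliable in higher dimensions. Their theory concerns the posterior mass of a symmetric difference, so it does not say how much topology a tree can represent, or how much it can invent. We address both questions.

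On a regular grid with $K$ cells every Betti number is $O(K)$, since each cell has boundedly many neighbours. \citet{BL} bound Betti numbers by the number of leaves for linear decision trees which branch three ways, with separate leaves for points lying on a splitting hyperplane. A density estimation tree has no such leaves, and their bound does not apply to it. The general bound for a union of $K$ convex sets is $b_j=O(K^{j+1})$; see \citet{Basu} for semi-algebraic sets and \citet{GV} for related bounds on computation trees. A union of cubes has complexity $O(K^{\lceil d/2\rceil})$ \citep{BSTY}, but leaves need not resemble cubes.

We show that the exact exponent for trees is
\begin{equation}\label{eq:r}
r(d,j)=\min\{j+1,\ 2^{d-1-j}\}.
\end{equation}
In the nine dimensions of the radiocarbon example of \citet{LN}, the exponents for $j=0,\ldots,8$ are $1,2,3,4,5,6,4,2,1$. The first term in Eqn.~\ref{eq:r} is the bound for convex sets. To our knowledge the second term and the matching examples are new. The upper bound applies the cell counting idea of \citet{BL} to a decomposition suited to boxes. The examples are modelled on the address function of Boolean complexity \citep{Wegener}.

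These worst cases use targets with complicated HPD sets. We next show that superlinear growth also arises from sampling noise, for a target whose HPD set is a single box. Random splits are known to produce elongated cells, which affect search costs \citep{FP} and rates of convergence \citep{BPS}. Here the elongated leaves on one side of a split cross those on the other, and the crossings form loops. DSP splits depend on the data, so the main step is to show that in high dimension they follow a prescribed sequence of directions nearly as often as random splits would.

Section~\ref{sec:det} defines the estimator. Section~\ref{sec:worst} proves the worst case bounds and shows that DSP attains them. Section~\ref{sec:loops} treats the linear target, and Section~\ref{sec:conc} discusses the scope of the results. The standard theorems we use are stated in the Appendix as (R1)--(R5).

\section{Density estimation trees and HPD sets}\label{sec:det}

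We observe $n$ independent samples from a distribution $F$ with density $f$ on $\Omega=[0,1]^d$, so no truncation is needed. A {\it box} is a product of closed intervals of positive length. It has volume $|A|$ and contains $N(A)$ samples. A {\it tree} is formed from $\Omega$ by repeatedly splitting a box in two with a hyperplane perpendicular to an axis. As in \citet{LN}, leaves are closed. A {\it tree set} is a union of some of the leaves, and $b_j(Q)=\dim H_j(Q;\mathbb{Q})$.

Fix a number of bins $m\ge2$ (called $m_g$ by \citet{LN}) and a bandwidth $\tau>0$, and put $t=\tau\sqrt n$. For a direction $i$ and $l=1,\ldots,m-1$, let $A^{i,l}$ be the part of $A$ below the hyperplane dividing its $i$th side in the ratio $l:m-l$. These hyperplanes form the {\it lattice} of $A$. The {\it gaps} and the {\it discrepancy} of $A$, in units of sample counts, are
\[
\Big|N(A^{i,l})-\frac lmN(A)\Big|\qquad\mbox{and}\qquad
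\disc(A)=\sup_B\Big|N(B)-\frac{|B|}{|A|}N(A)\Big|,
\]
where $B$ runs over the boxes in $A$ which share its lower corner. {\it Population gaps} are defined with $nF$ in place of $N$. The DSP algorithm splits $A$ if $N(A)>2$ and $\disc(A)>t$, and it splits at the largest gap. Our results hold for any rule for breaking ties. They also hold if the supremum is restricted to a family of boxes which includes every $A^{i,l}$, as in a lattice approximation.

The density estimate on a leaf $\Lambda$ is $\hat f=N(\Lambda)/(n|\Lambda|)$. Order the leaves by decreasing $\hat f$. The estimate $\hat Q$ is the union of the initial segment whose share of the sample is closest to $\alpha$. Its target is the HPD set $Q^\alpha=\{f\ge\gamma\}$, where $F(Q^\alpha)=\alpha$, and its loss is $F(\hat Q\,\Delta\,Q^\alpha)$. On a boundary between pieces, a piecewise constant density is given the largest adjacent value.

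Positive constants $c,C$ may change from line to line. They may depend on fixed parameters such as $d$, $m$ and $\alpha$, but not on $n$, $K$ or the parameter $M$ below.

\section{Worst case topology}\label{sec:worst}

\subsection{Bounds for all trees}

Our examples share one form. Let $D_1,\ldots,D_p$ be boxes which partition a box in $\mathbb{R}^a$ and have a point in common. Let $\iota$ map $\{1,\ldots,p\}$ onto $\{1,\ldots,r\}$, and let $E\subset[0,1]$ be a union of $M$ disjoint closed intervals. Put
\begin{equation}\label{eq:model}
Q_0=\bigcup_{k=1}^pD_k\times\{y\in[0,1]^r:\ y_{\iota(k)}\in E\}.
\end{equation}
The first $a$ coordinates act as an address, which selects the direction in which the remaining cube is sliced. We allow $a=0$ and $p=1$. To {\it cap} a subset $Q$ of a box $A$, take a new coordinate and three consecutive closed intervals $J_1,J_2,J_3$, and form
\[
(A\times J_1)\cup(Q\times J_2)\cup(A\times J_3).
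\]

\begin{lemma}\label{lem:model}
The set obtained by capping $Q_0$ a total of $e\ge0$ times has $b_{r-1+e}\ge(M-1)^r$.
\end{lemma}
Proof: move the address coordinates along straight lines to the common point. This deformation retracts $Q_0$ onto $\{y:y_i\in E\mbox{ for some }i\}$, a union of $rM$ slabs. A family of these slabs has a common point exactly when it contains at most one slab from each direction. The nerve is therefore the join of $r$ sets of $M$ points, which is homotopy equivalent to a wedge of $(M-1)^r$ spheres of dimension $r-1$. By (R1), so is $Q_0$. A capped set is the union of two contractible sets meeting in $Q\times J_2$. By the Mayer--Vietoris sequence, each capping raises the degree of reduced homology by one. [End of proof]

\begin{theorem}\label{thm:worst}
Fix $d\ge1$ and $0\le j\le d-1$. For large $K$, the maximum of $b_j$ over tree sets from trees with at most $K$ leaves lies between $cK^{r(d,j)}$ and $CK^{r(d,j)}$. For trees in which no two splits lie in the same hyperplane, the same statement holds with exponent $\min(j+1,d-j)$.
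\end{theorem}
Proof: we begin with the lower bounds. Take $a=d-1-j$ and $r=r(d,j)$, and let the $D_k$ be the $2^a\ge r$ orthants of a cube. Cap $e=j+1-r$ times. The result is a tree set in dimension $a+r+e=d$, with at most $2^a(2M+1)+2e$ leaves in the tree. Lemma~\ref{lem:model} gives $b_j\ge(M-1)^r$.

For the second statement take $r=\min(j+1,d-j)$ and $a=r-1$. Halve a cube in the first direction, halve one of the pieces in the second direction, and so on. This gives $r$ boxes containing the centre. Let $\iota$ be the identity and cap $j+1-r$ times. No hyperplane is used twice. The dimension used is $r+j\le d$, and we take a product with a cube in any remaining directions.

For the upper bounds let $Q$ be a tree set. The nerve of its leaves has at most $\binom K{j+1}$ simplices of dimension $j$, so $b_j(Q)\le\binom K{j+1}$ by (R1). The other bound comes from the complement $O=\mathbb{R}^d\setminus Q$.

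Regard $\Omega$ as cut out of $\mathbb{R}^d$ by $2d$ initial splits. This gives a partition of $\mathbb{R}^d$ into $K+2d$ boxes, some of them unbounded. For $x\in\mathbb{R}^d$ and $\sigma\in\{-1,1\}^d$, let $\phi_x(\sigma)$ be the box whose interior contains $x+\varepsilon\sigma$ for all small $\varepsilon>0$. Let $I(x)$ be the set of directions $i$ for which $x$ lies on a closed facet, perpendicular to direction $i$, of some box. The values of $\phi_x$ are the boxes containing $x$. The preimage of such a box is obtained by fixing $\sigma_i$ in just those directions in which $x_i$ is an endpoint of its side. Hence $\phi_x$ depends on $\sigma_i$ if and only if $i\in I(x)$.

Call the set of all $x$ with a given function $\phi_x=\phi$ a {\it cell}. Each cell lies in $Q$ or in $O$. A cell is an intersection of half-open boxes, one for each $\sigma$, so it is a product of intervals. If $\phi$ does not depend on $\sigma_i$, then each box occurs with both signs of $\sigma_i$, and the $i$th factor is open. If it does, then two sign vectors differing only in $\sigma_i$ give different boxes. The sides of these boxes overlap in every other direction, so their $i$th sides share just one point, and the $i$th factor is that point. A cell is therefore homeomorphic to $\mathbb{R}^{d-|I(x)|}$.

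The set $X_k=\{x:|I(x)|\ge d-k\}$ is closed. Each $k$-dimensional cell is open in $X_k\setminus X_{k-1}$. Indeed, a point $y$ close to $x$ lies only on facets through $x$, so $|I(y)|=|I(x)|$ forces $y_i=x_i$ for all $i\in I(x)$. Now apply the exact sequence in (R1) to the pairs $(O\cap X_k,O\cap X_{k-1})$. It shows that $\dim H^{j+1}_c(O)$ is at most the number of cells of dimension $j+1$. Since $H_c^j(\mathbb{R}^d)=0$, the sequence for $(\mathbb{R}^d,Q)$ gives $b_j(Q)\le\dim H_c^{j+1}(O)$.

A cell of dimension $j+1$ is specified by $a=d-1-j$ directions and a box for each of the $2^a$ choices of signs in those directions. Therefore
\[
b_j(Q)\le\binom da(K+2d)^{2^a}.
\]
Finally, the number of boxes containing $x$ is one more than the number of splits through $x$, and the directions of those splits belong to $I(x)$. If no hyperplane is used twice, the directions are distinct. Then $\phi$ takes at most $a+1=d-j$ values, and there are at most $CK^{d-j}$ such functions. [End of proof]

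\medskip
The largest exponent over $j$ is $d-\log_2d+O(1)$ in the first statement and $\lceil d/2\rceil$ in the second. Splits which line up across different branches thus almost double the exponent. The DSP lattice allows such splits.

\subsection{The DSP estimate attains the bound}

By Theorem~\ref{thm:worst}, any tree set with the same $j$th Betti number as $Q^\alpha$ needs at least $c\,b_j(Q^\alpha)^{1/r(d,j)}$ leaves. We now show that the estimator can recover the set with this order of leaves. Neither bound can therefore be improved by restricting attention to DSP trees.

\begin{theorem}\label{thm:dsp}
Fix $d$, $0\le j\le d-1$, $m\ge2$, $\alpha\in(1/2,1)$ and $\tau>0$. For every sufficiently large power of two $M$, there is a positive piecewise constant density with $b_j(Q^\alpha)\ge(M-1)^{r(d,j)}$ for which
\[
\lim_{n\to\infty}P(\hat Q=Q^\alpha)=1\qquad\mbox{and}\qquad\limsup_{n\to\infty}P(K>CM)\le C/M.
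\]
\end{theorem}
Proof: we design a tree, and a density which is constant on its leaves, so that at each internal node the designed split has the unique largest population gap, and this gap is positive. Every designed split is at $l=1$. We call the lower piece the first piece. Put $r=r(d,j)$, $a=d-1-j$ and $e=j+1-r$.

The top of the tree does not depend on $M$. It is formed in four steps, each applied to the box not yet marked.
\begin{enumerate}
\item Split in direction 1 and mark the first piece, $B_0$, {\it in}. Split again in direction 1 and mark the first piece {\it out}. This separates $B_0$ from the remaining box.
\item Split $k_0$ more times, marking the second piece {\it out} each time, where $2m^{-k_0}<\alpha-1/2$.
\item In each of $e$ directions, split the box and then split its second piece. Mark the two outer pieces {\it in}. These are the caps.
\item Split the remaining box in each of $a$ other directions, giving $2^a$ {\it address boxes} with a common point. Assign one of the last $r$ directions to each address box, using all $r$ of them.
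\end{enumerate}
For an internal node $A$ with first piece $A'$, let $\chi_A=\one_{A'}-\one_A/m$. The population gaps of $\chi_A$ in $A$ have a unique maximum at the designed split. Put
\[
f_0=1+\sum_A\pm\,\varepsilon^{1+{\rm depth}(A)}\chi_A .
\]
On $A$, the terms from its ancestors are constant, and those from its descendants are smaller than its own term by a factor $O(\varepsilon)$. For small $\varepsilon$ each designed split therefore wins, and the sign decides which piece has uniformly larger density. Choose the signs so that each {\it in} leaf is denser, and each {\it out} leaf less dense, than all the address boxes. Choose $\gamma_0$ strictly between the values of $f_0$ on the address boxes and its values on the {\it in} leaves. We may assume $|f_0-1|<1/16$.

We now slice the address boxes. Splitting $[0,1]$ and then its second piece gives
\[
J_1=[0,1/m],\qquad J_2=[1/m,(2m-1)/m^2],\qquad J_3=[(2m-1)/m^2,1].
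\]
Let $\psi_0$ have mean zero, equal 1 on $J_1$, and take distinct constant values in $(-2,0)$ on $J_2$ and $J_3$. Its population gaps select the first lattice point, both in $[0,1]$ and in $J_2\cup J_3$. Neither $J_1$ nor $J_2$ has a lattice point of these two nodes in its interior.

Call $[0,1]$ the interval of level 1. The intervals of level $\ell+1$ are the copies of $J_1$ and $J_2$ inside the intervals of level $\ell$. Let $\psi_I$ be $\psi_0$ transported to $I$. With $M=2^{k-1}$, define
\[
\psi=\frac14\sum_{{\rm level}(I)=k}\psi_I+\frac1{k^2}\sum_{{\rm level}(I)<k}\psi_I .
\]
At either of the two nodes belonging to $I$, the terms of earlier levels are constant. The terms of later levels integrate to zero between consecutive lattice points. Only $\psi_I$ contributes to the gaps, so the designed split wins. This tree on $[0,1]$ has fewer than $4M$ leaves.

Form $f_1$ by adding $\psi$ to $f_0$ on each address box, as a function of the rescaled coordinate assigned to that box. Within an address box, the population gaps in all other directions vanish. The intervals of level $k$ have total length $((2m-1)/m^2)^{k-1}$, so $\|\psi\|_1\to0$. For large $k$ the splits at the top of the tree are therefore unchanged.

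The second sum in $\psi$ contributes at most $2/k$ in absolute value. So for large $k$, we have $f_1\ge\gamma_0$ in an address box exactly when its assigned coordinate lies in $E$, the union of the $M$ disjoint copies of $J_1$ in the intervals of level $k$. Thus $Q=\{f_1\ge\gamma_0\}$ is the disjoint union of $B_0$ and a set of the kind in Lemma~\ref{lem:model}. Its mass under $f_1$ is at most $1/m+O(\varepsilon)+2m^{-k_0}$, which is less than $\alpha$ if $\varepsilon$ was chosen small. Put $f=(1-w)f_1+wm\one_{B_0}$, with $w\in(0,1)$ chosen so that $F(Q)=\alpha$. This reinforces the winning gap at the root, and multiplies the gaps at all other internal nodes by $1-w$. For this density $Q^\alpha=Q$.

We turn to the sample. The winning gaps and their margins are of order $n$, whereas $t=\tau\sqrt n$. All designed splits are therefore made with probability tending to one. It remains to control further splits. Let $A$ be a box inside a designed leaf $\Lambda$, so that its samples are uniform. We have $\disc(A)\le N(A)$, and (R2) gives $E[\disc(A)^{2p}\mid N(A)]\le C_pN(A)^p$ for each integer $p\ge1$. For $t\ge p$, the factorial moments of the binomial distribution give
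\[
P(\disc(A)>t)\le C_p\,t^{-2p}E[N(A)^p;\,N(A)\ge p]\le C_p'\,\tau^{-2p}F(A)^p .
\]
There are at most $(2dm)^\ell$ possible nodes $\ell$ levels below $\Lambda$, each of mass at most $(1-1/m)^\ell F(\Lambda)$. Choose $p$ with $2dm(1-1/m)^p<1/2$. The expected number of possible nodes at or below the designed leaves which have discrepancy above $t$ is then at most $C\sum_\Lambda F(\Lambda)^p\le C$. Markov's inequality gives the bound on $K$.

The same estimate shows that, with probability as close to one as we wish, all leaves belong to a finite family of boxes which does not depend on $n$. On that family the empirical masses converge. The leaves in $Q$ then rank first, their total mass tends to $\alpha$, and every leaf has mass bounded away from zero. Hence $\hat Q=Q$ with probability tending to one. [End of proof]

\section{Spurious loops for a linear density}\label{sec:loops}

In this section $f(x)=\frac12+x_1$ and $\alpha\in(0,1)$ is fixed. The HPD set is the box $\{x_1\ge x^*\}$, where $\gamma=\frac12+x^*$, and two leaves would represent it exactly.

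\begin{theorem}\label{thm:loops}
Let $m$ be even and let $\varepsilon>0$. There is a $d_0(m,\varepsilon)$ such that the following holds for each fixed $d\ge d_0$ and $\delta\in(0,1/3)$, with bandwidth $\tau=n^{\delta-1/2}$ and all sufficiently large $n$. With probability at least $1-n^{-2}$,
\begin{equation}\label{eq:sandwich}
\{x_1\ge x^*+\rho\}\subset\hat Q\subset\{x_1\ge x^*-\rho\},\qquad\rho=Cn^{-\delta}\log^2n,
\end{equation}
so that the loss and the Hausdorff error are $O(\rho)$. However,
\begin{equation}\label{eq:loops}
E\,b_1(\hat Q)\ge n^{(1/3-\delta)(\log_2(81/8)-\varepsilon)} .
\end{equation}
\end{theorem}
Since $\log_2(81/8)=3.339\ldots$, the choice $\delta=1/100$ gives $E\,b_1(\hat Q)\ge n^{1.07}$ in all sufficiently large dimensions.

Throughout the section $t=n^\delta$. A {\it slab} is a box $J\times[0,1]^{d-1}$ with $J$ a dyadic interval. In a slab of width $w$, the population gaps in direction 1 are
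\begin{equation}\label{eq:signal}
\frac{nw^2}2\cdot\frac lm\Big(1-\frac lm\Big),
\end{equation}
and the others vanish. The midpoint wins by at least $nw^2/(2m^2)$, while the noise has order $\sqrt{nw}$. So slabs are halved until their width is about $n^{-1/3}$, and below that width noise chooses the splits. We first locate the density threshold used by $\hat Q$, then study the splits chosen by noise, and finally count loops.

\subsection{The estimated threshold}

\begin{lemma}\label{lem:threshold}
Let $\lambda=(\log n)^{1/4}$. For large $n$, the following hold with probability at least $1-n^{-2}$. On each leaf, $|\hat f-f|\le C(\log n)^2/t$. Every leaf with $\hat f\ge\gamma+C\lambda/t$ is selected for $\hat Q$, and no leaf with $\hat f<\gamma-C\lambda/t$ is selected.
\end{lemma}
Proof: for a box $A$ let $\Delta(A)=\sup|N(B)-nF(B)|$, over all boxes $B\subset A$. Bernstein's inequality for $N(A)$, and (R2) given $N(A)$, show that
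\begin{equation}\label{eq:tail}
P\big(\Delta(A)>\sqrt{s\,n|A|}\big)\le Ce^{-cs}\qquad\mbox{if } n|A|\ge t\mbox{ and }0<s\le\log^2n.
\end{equation}
This also holds if the sample size is Poisson with mean $n$. Let $h'$ be a power of two of order $n^{-1/3}\log n$. By Eqns~\ref{eq:signal} and \ref{eq:tail}, all slabs of width $h'$ are nodes, except with probability $e^{-c\log^2n}$. We work on this event.

Call a point {\it $s$-bad} if it lies in a box $A$, contained in a slab of width $h'$, with $n|A|\ge t$ and $\Delta(A)>\sqrt{s\,n|A|}$. Suppose $x$ is not $s$-bad, where $1\le s\le\log^2n$. If the path to $x$ reaches a node with $n|A|\le t^2/(16s)$, then the first such node has $n|A|\ge t^2/(16sm)$ and
\[
\disc(A)\le2\Delta(A)+n|A|h'\le t/2+t^2h'<t .
\]
It is therefore a leaf. In every case the leaf $\Lambda$ containing $x$ has $n|\Lambda|\ge t^2/(16sm)$, and
\begin{equation}\label{eq:pointwise}
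|\hat f(x)-f(x)|\le\sqrt{s/(n|\Lambda|)}+h'\le Cs/t .
\end{equation}

Every interval is contained in two adjacent dyadic intervals of equal length whose union is at most four times as long. Taking products, the boxes in the definition of a bad point are covered, with volume ratio at most $4^d$, by a fixed family of $O(n\log^dn)$ boxes. Each point lies in $O(\log^dn)$ of them. By Eqn.~\ref{eq:tail}, no point is $\log^2n$-bad, except with probability $e^{-c\log^2n}$. This proves the first claim. Also, a given point is $\lambda$-bad with probability at most $(\log n)^{-3}$.

Let $V$ be either $\Omega$ or the union of the slabs of width $h'$ which meet $\{|x_1-x^*|\le C(\log n)^2/t\}$. It contains at least $n^c$ slabs. For a Poisson sample the volumes of the $\lambda$-bad sets in different slabs are independent. By Hoeffding's inequality, the bad set occupies at most a fraction $(\log n)^{-2}$ of $V$, except with probability $e^{-n^c}$. Conditioning on the sample size multiplies this probability by $O(\sqrt n)$.

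With Eqn.~\ref{eq:pointwise}, these bounds give $\|\hat f-f\|_1\le C\lambda/t$. They also show that $\{\hat f\ge y\}$ and $\{f\ge y\}$ differ by a set of volume at most $C\lambda/t$, whenever $|y-\gamma|\le(\log n)^2/t$. The share of the sample in $\{\hat f\ge y\}$ is the integral of $\hat f$ over that set, so it equals $F(f\ge y)+O(\lambda/t)$. For large $C'$ it is below $\alpha$ at $y=\gamma+C'\lambda/t$ and above $\alpha$ at $y=\gamma-C'\lambda/t$. The selected initial segment of leaves lies between these two. [End of proof]

\subsection{Splits chosen by noise}

Consider the tree grown with threshold $t=n^\delta$ from $n'\le n$ independent uniform samples in a box $A_0$, rescaled to have volume one. Let $H\ge1$ satisfy
\begin{equation}\label{eq:depth}
t^2\le n'2^{-H}\le16t^2 .
\end{equation}
Fix a path $A_0\supset\cdots\supset A_H$, where $A_{\ell+1}$ is a half of $A_\ell$ in direction $i_\ell$. Put $\eta=1/(20m^2)$ and choose an integer $T=T(m)$ with $2^{-T/2}\le\eta$. The sequence of directions is {\it admissible} if $i_k\ne i_\ell$ whenever $0<k-\ell\le T$. Given a non-empty set $S$ of directions, the {\it core} of $A_H$ is the box $R$ obtained by replacing each side in a direction of $S$ by its second quarter.

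The lattices along such a path are nested: a lattice hyperplane of $A_\ell$ which meets the interior of a later box $A_k$ belongs to the lattice of $A_k$.

\begin{lemma}\label{lem:noise}
Let $m$ be even, let $0<\varepsilon<1$, and fix $d\ge d_1(m,\varepsilon)$. Put $\Gamma=(\log n)^{1/3}$. Suppose the sequence is admissible and $i_{H-1}\notin S$. The following hold together with probability at least $n^{-o(1)}((1-\varepsilon)/d)^H$, uniformly over $n'$ and the path.
\begin{enumerate}
\item[(a)] The boxes $A_0,\ldots,A_H$ are nodes, and all gaps of $A_0$ are at most $C\sqrt{n'}$.
\item[(b)] The core is a leaf with $N(R)/(n'|R|)\ge1+c\Gamma/t$. Every other leaf $\Lambda\subset A_H$ has $N(\Lambda)/(n'|\Lambda|)\le1-c\Gamma/t$.
\end{enumerate}
\end{lemma}
Proof: we first work with Gaussian white noise $W$ on $A_0$. For $0\le\ell<H$ define
\[
Z_{\ell,i,l}=2|A_\ell|^{-1/2}\Big(W(A_\ell^{i,l})-\frac lmW(A_\ell)\Big),\qquad Y_\ell=Z_{\ell,i_\ell,m/2}.
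\]
The variance is 1 when $l=m/2$, and at most $1-4/m^2$ otherwise. The intended winners $Y_\ell$ are independent. The covariance of $Z_{\ell,i,l}$ and $Y_k$ vanishes unless $k\ge\ell$ and $i_k=i$, and in that case its absolute value is at most $2^{-(k-\ell)/2}$. If $k=\ell$ and $l\ne m/2$, it is at most $1-2/m$. Write each statistic other than a winner as $Z=E[Z\mid Y]+Z^0$. The residuals $Z^0$ are centred, jointly Gaussian and independent of $Y$, and their variances obey the same upper bounds.

Let $u=\sqrt{2\log d}$ and condition on values with $(1-\eta)u\le|Y_k|\le(1+\eta)u$ for every $k$. Consider step $\ell$. If direction $i$ is next used at step $\ell+q$, with $q\ge1$, admissibility gives
\[
|E[Z_{\ell,i,l}\mid Y]|\le\frac{1+\eta}{1-\eta}\,2^{-q/2}u\le1.1\cdot2^{-q/2}u .
\]
If it is never used again, the conditional mean is zero and we set $q=\infty$. If $q=0$ and $l\ne m/2$, the conditional mean is at most $(1+\eta)(1-2/m+2\eta)u\le(1-1/m)u$ in absolute value. We require every residual at step $\ell$ to satisfy
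\begin{equation}\label{eq:win}
|Z^0|\le|Y_\ell|-|E[Z\mid Y]|-1/d ,
\end{equation}
so that the intended winner leads by at least $1/d$. By \v{S}id\'ak's inequality (R3), the conditional probability of all these requirements is at least the product of their probabilities.

We bound the factors for one step, with $o_d(1)$ referring to $d\to\infty$ at fixed $m$. Let $q_0=\lceil6\log_2u\rceil$.
\begin{itemize}
\item At most $q_0+1$ directions have $q\le q_0$. For these, the right side of Eqn.~\ref{eq:win} is at least $u/(10m)$. Their factors have product $1-o_d(1)$.
\item For the other directions, the right side is at least $|Y_\ell|-2u^{-2}\ge(1-2\eta)u$. A statistic with $l\ne m/2$ fails with probability at most $2d^{-(1-2\eta)^2/(1-4/m^2)}=o(1/d)$. These factors also have product $1-o_d(1)$. There are none when $m=2$.
\item The remaining factors have product at least $G(|Y_\ell|-2u^{-2})^{d-1}$, where $G$ is the distribution function of the absolute value of a standard normal variable.
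\end{itemize}
The resulting bound for step $\ell$ depends on $Y_\ell$ alone. Integrating over the independent winners, each step contributes at least
\[
(1-o_d(1))\int_{(1-\eta)u}^{(1+\eta)u}G'(y)\,G(y-2u^{-2})^{d-1}\,dy=\frac{1-o_d(1)}d .
\]
Here $G'(y)/G'(y-2u^{-2})\to1$ uniformly on the interval, and $G(y-2u^{-2})^d$ tends to 0 at its lower end and to 1 at its upper end. Choose $d_1$ so that this contribution is at least $(1-\varepsilon)/d$ and $u\ge3$. From now on $d$ is fixed.

Divide $A_H$ into a grid of $(4m)^d$ congruent boxes $D$, and put
\[
V_D=|A_H|^{-1/2}\Big(W(D)-\frac{|D|}{|A_H|}W(A_H)\Big).
\]
These variables are independent of $Y$, because the integrand of each winner is constant on $A_H$. We can therefore add the requirements $|V_D|\le\xi$ to the application of (R3), for a small constant $\xi>0$. This gives an event which is symmetric under $W\mapsto-W$ and has probability at least $c((1-\varepsilon)/d)^H$.

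We next move mass into the core. Let $\varphi=\one_R-(|R|/|A_H|)\one_{A_H}$, and let $\varphi'$ be its translate to the other half of $A_{H-1}$. Put $g=\Gamma|A_H|^{-1/2}(\varphi-\varphi')$, so that $\|g\|_2^2\le2\Gamma^2$. On $A_{H-1}$, the function $g$ is orthogonal to every function of a single coordinate. In direction $i_{H-1}$ this holds because $i_{H-1}\notin S$, and in the other directions the two halves cancel. Shifting $W$ by $g$ thus changes none of the $Z_{\ell,i,l}$, and adds $\Gamma|A_H|^{-1}\int_D\varphi$ to $V_D$. By (R4), the shifted event has probability at least
\begin{equation}\label{eq:gaussprob}
c\,e^{-\Gamma^2}((1-\varepsilon)/d)^H=n^{-o(1)}((1-\varepsilon)/d)^H .
\end{equation}

We now return to the sample. Partition $A_0$ into the boxes $D$ and the pieces into which the lattice of $A_\ell$ cuts $A_\ell\setminus A_{\ell+1}$, for $\ell<H$. There are $O(\log n)$ parts. Since the lattices are nested, every box used in our statistics is a union of parts. Lay the parts end to end on $[0,1]$ and apply (R5). For any fixed $\kappa$, this couples the counts with $W$ so that, with probability at least $1-n^{-\kappa}$,
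\[
N(B)=n'|B|+\sqrt{n'}\big(W(B)-|B|W(A_0)\big)+O(\log^2n)
\]
for all unions $B$ of parts. As $H\le\log_2n$, we can make $n^{-\kappa}$ negligible compared with Eqn.~\ref{eq:gaussprob}.

On the intersection of the two events, the gaps of $A_\ell$ equal $\frac12\sqrt{n'|A_\ell|}\,(|Z_{\ell,i,l}|+o(1))$. The intended gap is the largest, and it exceeds $t$ by Eqn.~\ref{eq:depth}. This proves (a). Moreover, $N(A_{\ell+1})-N(A_\ell)/2=O(t\,2^{(H-\ell)/2})$, and summing a geometric series gives $N(A_H)=n'|A_H|+O(t)$.

Given the counts of the parts, the samples in each $D$ are independent and uniform, and their number has order $t^2$. By (R2), with conditional probability bounded away from zero, every box $B$ inside any $D$ has $|N(B)-N(D)|B|/|D||\le\xi t$. If $\xi$ is small enough, it follows that
\begin{equation}\label{eq:final}
\Big|N(B)-\frac{|B|}{|A_H|}N(A_H)-\Gamma\sqrt{n'|A_H|}\,\frac1{|A_H|}\int_B\varphi\Big|\le\frac t4
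\end{equation}
for every box $B\subset A_H$.

Consider a dyadic box between $R$ and $A_H$, other than $R$. In each direction, $R$ occupies the second quarter, the second half, or the whole of its side. In the first two cases the gaps of $\one_R$ have a unique maximum at the midpoint, and in the third they vanish. By Eqn.~\ref{eq:final}, the box is halved in a direction in which it differs from $R$, since the gap and its margin over all other kinds of split have order $\Gamma t$. On the half which does not contain $R$, and on $R$ itself, $\varphi$ is constant. These boxes have discrepancy at most $t/2$ and are leaves. On each of them,
\[
\frac{N(\Lambda)}{n'|\Lambda|}=1+\frac{\Gamma\varphi}{\sqrt{n'|A_H|}}+O(1/t).
\]
This proves (b). [End of proof]

\subsection{Counting loops}

Proof of Theorem~\ref{thm:loops}: Eqn.~\ref{eq:sandwich} follows from Lemma~\ref{lem:threshold}. For Eqn.~\ref{eq:loops}, choose a power of two $h$ with $C_0\le nh^3<8C_0$, where the large constant $C_0$ is fixed below. Choose $H$ with $4t^2\le nh2^{-H}<8t^2$. Consider the slabs $\Pi$ of width $2h$ contained in $\{|x_1-x^*|\le1/t\}$. Their number has order $n^{1/3-\delta}$, and $2^H$ has order $n^{2(1/3-\delta)}$. Each such slab has halves $\Pi^+$ and $\Pi^-$ with a common face $\Sigma$.

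We first choose the shapes of the nodes which will cross on $\Sigma$. Let $S_1,S_2$ be disjoint subsets of $\{2,\ldots,d\}$, each of size $\nu=\lfloor(d-1)/2\rfloor>2T$. Generate a sequence of $H-1$ directions as follows. At each step choose $S_1$ with probability $2/3$ and $S_2$ otherwise. Then choose uniformly among the members of that set not used in the last $T$ steps. The last $T$ directions form an irreducible finite Markov chain. By symmetry, the frequency of each direction tends to $2/(3\nu)$ in $S_1$ and to $1/(3\nu)$ in $S_2$.

There are at most $H^d$ possible vectors $(k_i)$ of direction counts. So for large $n$, some vector with $\min_{S_1}k_i\ge\max_{S_2}k_i$ has probability at least $H^{-d}/2$. Fix it, and put $k=\sum_{i\in S_1}k_i$. Each sequence with these counts has probability at most $2^k(3(\nu-T))^{-(H-1)}$. The number of admissible sequences with these counts is therefore at least
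\begin{equation}\label{eq:sequences}
n^{-o(1)}\,2^{-k}\,(3(\nu-T))^H .
\end{equation}
We append direction 1 to each of them.

Let $A$ range over the $2^{H-1}$ dyadic boxes in $\Pi^+$ which touch $\Sigma$ and have side $h/2$ in direction 1 and side $2^{-k_i}$ in each direction $i\ge2$. Define their cores $R_A$ using the directions $S_1'=\{2,\ldots,d\}\setminus S_2$. Let $B$ range over the corresponding boxes in $\Pi^-$, with $S_1$ and $S_2$ exchanged, and define their cores $R_B$ using $S_2$. Say that $A$ and $B$ {\it cross} if their faces on $\Sigma$ overlap in positive area. In that case the sides of $A$ lie within those of $B$ in the directions $S_1'$, and the reverse holds in the directions $S_2$. The overlaps have area $4^{-k}$ and tile $\Sigma$, so there are $4^k$ crossing pairs. For a crossing pair, $R_A\cap R_B$ is non-empty and lies in the interior of $A\cup B$.

Call a crossing pair {\it successful} if $A$ and $B$ are nodes, their cores are leaves with $\hat f\ge\gamma+c\Gamma/t$, and all their other leaves have $\hat f\le\gamma-c\Gamma/t$. We bound the probability of success first under the density $f^0$ obtained by replacing $f$ with its average on each of $\Pi^+$ and $\Pi^-$.

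With probability at least $1/2$, both counts $N(\Pi^\pm)$ lie within $4\sqrt{nh}$ of their means. They then satisfy Eqn.~\ref{eq:depth}, and $N(\Pi^\pm)/(nh)=\gamma+O(1/t)$. Given these counts, the samples in the two halves are independent and uniform. Apply Lemma~\ref{lem:noise}, with a small parameter $\varepsilon'$, to the trees grown from $\Pi^+$ and $\Pi^-$. Different sequences of directions give disjoint events. By Eqn.~\ref{eq:sequences}, its conclusions hold for both $A$ and $B$ with probability at least
\begin{equation}\label{eq:pair}
n^{-o(1)}\,4^{-k}\,\theta^H,\qquad\theta=\Big(\frac{3(1-\varepsilon')(\nu-T)}d\Big)^2 .
\end{equation}

For success we also need $\Pi^\pm$ to be nodes of the full tree. Condition on the samples in $\Pi$, on the event just described, and consider a slab of width $w\ge2h$ containing $\Pi$. Passing from $f$ to $f^0$ replaces two arcs of the parabola in Eqn.~\ref{eq:signal} by chords. This preserves the population gap at the midpoint and increases no other, so the margin remains at least $nw^2/(2m^2)$. By Lemma~\ref{lem:noise}(a) and the nesting of lattices, the samples in $\Pi$ contribute their expected amount to each signed gap, up to $O(\sqrt{nh})$. The contribution of the other samples has conditional bias $O(\sqrt{nh})$ and variance $O(nw)$. None of these implied constants depends on $C_0$. For large $C_0$, Chebyshev's inequality bounds the probability that any of these slabs fails to be halved in direction 1 by $\sum_wC/(nw^3)\le1/2$. The stopping rule does not intervene, since the winning gaps have order $nw^2\gg t$.

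Eqn.~\ref{eq:pair} is thus a lower bound for the probability $P^0$ of success under $f^0$. Let $P$ be the probability under $f$. For each $p>1$ we have $\int(f^0/f)^pf=1+O_p(h^3)$, since both densities integrate to one and they differ by $O(h)$ on a set of volume $2h$. As $nh^3$ is bounded, H\"older's inequality gives $P^0\le C_pP^{1-1/p}$. The bound in Eqn.~\ref{eq:pair} is at least $n^{-C}$ and $p$ is arbitrary, so it holds for $P$ too, with a different $o(1)$ term. The expected number of successful pairs in each slab $\Pi$ is therefore at least $n^{-o(1)}\theta^H$.

Finally we pass to homology. On the event of Lemma~\ref{lem:threshold}, the cores of a successful pair are selected and the other leaves in $A\cup B$ are not, because $\Gamma/\lambda\to\infty$. The pair then gives an edge $\{R_A,R_B\}$ in the nerve of the selected leaves, and this edge lies in no triangle. A non-zero cycle made of such edges cannot be a boundary. The edges from one slab use at most $2^H$ vertices, and the cycle space of a graph has dimension at least its number of edges minus its number of vertices. By (R1),
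\[
b_1(\hat Q)\ge\sum_\Pi\big(\#\{\mbox{successful pairs in }\Pi\}-2^H\big).
\]
A slab has $4^k\le n^2$ crossing pairs, so the exceptional event in Lemma~\ref{lem:threshold} lowers the expectation by at most one per slab. Hence
\[
E\,b_1(\hat Q)\ge c\,n^{1/3-\delta}\big(n^{-o(1)}\theta^H-2^H-1\big).
\]
By taking $\varepsilon'$ small and then $d$ large, we can make $\theta$ as close as we wish to $9/4$, which exceeds 2. The right side is then $n^{(1/3-\delta)(1+2\log_2\theta)-o(1)}$. Since $1+2\log_2(9/4)=\log_2(81/8)$, this proves Eqn.~\ref{eq:loops}. [End of proof]

\section{Conclusion}\label{sec:conc}

A tree set needs only $O(Kd)$ numbers to store, but its topology can be much larger. Components and cavities are at most linear in $K$, while every intermediate Betti number can grow at least quadratically. Theorems~\ref{thm:worst} and \ref{thm:dsp} give the exact exponents, for all trees and for the estimator of \citet{LN}.

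Theorem~\ref{thm:loops} shows that convergence of this estimator in loss, or even in Hausdorff distance, cannot in general be upgraded to convergence of its Betti numbers in mean. The loops lie in a thin layer around the true boundary. They disappear if one reports only the homology which survives between two distinct fixed coverage levels, as \citet{BMT} do with two density levels for kernel estimates. Indeed, by Eqn.~\ref{eq:sandwich} the inclusion between the two estimates factors through a box with high probability.

Theorem~\ref{thm:loops} is a lower bound in expectation, for even $m$ and a deterministic undersmoothing bandwidth. We have not computed $d_0$ or shown that the exponent is sharp. The theorem says nothing about fixed $\tau$, or about the bandwidths selected from test samples by \citet{LN}. The topology of the estimate under those selection rules remains open.

\section*{Appendix}

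We use the following standard results.
\begin{enumerate}
\item[(R1)] A finite union of compact convex sets is homotopy equivalent to its nerve, the simplicial complex of subfamilies with a common point \citep{Bjorner}. If $Y'$ is closed in a locally compact Hausdorff space $Y$, cohomology with compact supports has an exact sequence
\[
H_c^q(Y\setminus Y')\to H_c^q(Y)\to H_c^q(Y')\to H_c^{q+1}(Y\setminus Y').
\]
The space $H_c^q(\mathbb{R}^k;\mathbb{Q})$ has dimension one if $q=k$ and vanishes otherwise.
\item[(R2)] Let $P_N$ be the empirical distribution of $N$ independent samples from a distribution $P$ on $\mathbb{R}^d$, and let $U_N=\sqrt N\sup_B|P_N(B)-P(B)|$, over boxes $B$. Then $\Pr(U_N>x)\le Ce^{-cx^2}$, with constants depending only on $d$ \citep{Kiefer}. For uniform $P$ the empirical distribution function, centred and scaled, converges to a continuous centred Gaussian process \citep{Dudley}. Consequently $\liminf_N\Pr(U_N<\xi)>0$ for every $\xi>0$.
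\item[(R3)] A centred Gaussian vector satisfies $\Pr(|Z_i|\le a_i\mbox{ for all }i)\ge\prod_i\Pr(|Z_i|\le a_i)$ \citep{Sidak}.
\item[(R4)] If $W$ is white noise, $g\in L^2$ and $\mathcal{E}=-\mathcal{E}$, then $\Pr(W-g\in\mathcal{E})\ge e^{-\|g\|_2^2/2}\Pr(W\in\mathcal{E})$. This follows from the Cameron--Martin formula by averaging the densities for $g$ and $-g$.
\item[(R5)] The empirical distribution function $F_N$ of $N$ uniform samples on $[0,1]$ can be coupled with a Brownian bridge $\mathbb{B}$ so that, for all $x>0$,
\[
\Pr\Big(\sup_z|N(F_N(z)-z)-\sqrt N\,\mathbb{B}(z)|>C\log N+x\Big)\le Ce^{-cx},
\]
with absolute constants \citep{KMT}.
\end{enumerate}

\end{document}
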